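# Exact limits of sequential Kling-Gupta regression on bounded records

Claude

*Autonomous unpublished manuscript*

**Abstract**: Kling-Gupta linear regression attains a Kling-Gupta efficiency (KGE) equal to the multiple correlation $\rho$, and it halves the loss $(1-\mathrm{KGE})^2$ of ordinary least squares (OLS). These facts are known for the training set and, asymptotically, for independent and identically distributed (i.i.d.) test data. We determine how far they extend to predictions issued one at a time on arbitrary bounded, non-negative, non-degenerate records whose length tends to infinity. When the length is known, we characterize all continuous non-decreasing functions of the hindsight correlation $\rho$ that can be guaranteed as a KGE. A guarantee that equals 1 at $\rho=1$ cannot exceed the OLS value $1-\sqrt2(1-\rho)$ at any $\rho\ge1/2$. When the length is unknown, we find the exact trade-off between i.i.d. and worst-case performance. For $\lambda\in[0,1]$, a forecaster whose loss is within a factor $1+(1-\lambda)^2$ of the hindsight optimum on i.i.d. data has a worst-case factor of at least $2+2\lambda^4$, and this bound is attained. Matching Kling-Gupta regression on i.i.d. data therefore raises the best worst-case factor from 2 to 4. The lower bounds cover nonlinear and randomized forecasters that know the true conditional mean.

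**Keywords**: competitive ratio; Kling-Gupta efficiency; lower bound; nonstationarity; online regression; variance inflation

## 1. Introduction

Hydrologic predictions $z=(z_1,\dots,z_n)$ of observations $y=(y_1,\dots,y_n)$ are commonly assessed through a mean ratio, a standard deviation ratio and a correlation:

$$\beta=\frac{\mu(z)}{\mu(y)},\qquad \alpha=\frac{\sigma(z)}{\sigma(y)},\qquad r=\frac{\operatorname{cov}(z,y)}{\sigma(z)\sigma(y)}. \tag{1.1}$$

The Kling-Gupta efficiency of Gupta et al. (2009) combines them as

$$\mathrm{KGE}=1-\sqrt{L_{\rm KG}},\qquad L_{\rm KG}=(1-\beta)^2+(1-\alpha)^2+(1-r)^2. \tag{1.2}$$

The modified efficiency $\mathrm{KGE}'$ of Kling et al. (2012) replaces $\alpha$ by $\alpha/\beta$.

Tyralis and Papacharalampous (2026) minimized $L_{\rm KG}$ over linear models. Their *Kling-Gupta linear regression* divides the OLS slopes by the multiple correlation $\rho$. Its loss is $(1-\rho)^2$, against $2(1-\rho)^2$ for OLS. They proved that this factor of two persists on large test sets under i.i.d. sampling, just as the advantage of OLS in mean squared error does.

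For the mean squared error, the sampling assumption can be dropped. A forecaster that learns sequentially can asymptotically match the OLS fit to the completed record, however the bounded data were generated (Foster 1991; Vovk 2001; Azoury and Warmuth 2001). Such guarantees matter because hydrologic records are often nonstationary (Milly et al. 2008; Jawad et al. 2026). We ask how much of the factor of two can be kept in the same way. The obstacle is that the inflation factor $1/\rho$ depends on noise that has not yet been observed.

Our contributions are asymptotic and concern the bounded, non-negative, non-degenerate records defined in Section 2.2.

(i) For a known record length, we characterize the continuous non-decreasing functions $g$ for which $\mathrm{KGE}\ge g(\rho)$ can be guaranteed. They are those lying below a member of an explicit one-parameter family. For $\mathrm{KGE}'$ there is a single best guarantee (Section 3.1).

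(ii) We deduce that none of the factor of two can be guaranteed as a worst-case ratio. Among guarantees with $g(1)=1$, the OLS curve is optimal at every $\rho\ge1/2$. The smallest guaranteed additive shortfall in KGE is approximately $0.2111$ (Section 3.2).

(iii) For an unknown record length, we determine the worst-case cost of any given improvement over OLS on i.i.d. data. The optimal pairs of loss ratios are $(1+(1-\lambda)^2,\ 2+2\lambda^4)$, $0\le\lambda\le1$ (Section 3.3).

Section 2 gives the background and Section 3 states the results. Section 4 illustrates them, Section 5 relates them to earlier work, and Section 6 concludes. Notation is collected in Appendix A and proofs in Appendix B.

## 2. Theoretical background

This section recalls the hindsight benchmark, defines sequential guarantees, and describes the least squares forecaster on which our constructions are built.

### 2.1 Kling-Gupta and ordinary least squares regression

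Given predictors $x_t\in\mathbb R^p$ and responses $y_t$, define $\rho_n\in[0,1]$ by

$$\sigma^2(y)(1-\rho_n^2)=\min_{a,b}\frac1n\sum_{t=1}^n(y_t-a^{\mathsf T}x_t-b)^2. \tag{2.1}$$

For $\rho_n>0$, the OLS fit has $(\beta,\alpha,r)=(1,\rho_n,\rho_n)$ and the Kling-Gupta fit has $(\beta,\alpha,r)=(1,1,\rho_n)$. Thus

$$\mathrm{KGE}_{\rm OLS}=1-\sqrt2(1-\rho_n),\qquad \mathrm{KGE}_{\rm KG}=\rho_n, \tag{2.2}$$

and no linear model exceeds $\rho_n$ (Tyralis and Papacharalampous 2026, Sections 3.1 and 3.3). The same values hold for $\mathrm{KGE}'$. We call $\rho_n$ the *hindsight correlation*.

### 2.2 Records, forecasters and guarantees

Fix $p\ge1$. A *record* is a sequence of pairs $(x_t,y_t)\in[0,1]^p\times[0,1]$, $t=1,\dots,n$. For $s>0$, let $\mathcal R_n(s)$ contain the records that have $\sigma(y)\ge s$ and admit an OLS slope vector of Euclidean norm at most $1/s$. No stochastic assumption is made.

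A *forecaster* issues $z_t\in\mathbb R$ as a measurable function of $x_1,\dots,x_t$, of $y_1,\dots,y_{t-1}$, and possibly of an independent random seed. We set $r=0$ for constant predictions, following Knoben et al. (2019), and $\mathrm{KGE}'=-\infty$ when $\beta=0$.

A function $g:[0,1]\to\mathbb R$ is *attainable* if, for every $s>0$, there are forecasters, which may depend on $n$ and $s$, such that

$$\liminf_{n\to\infty}\ \inf_{\mathcal R_n(s)}\big(\mathbb E[\mathrm{KGE}]-g(\rho_n)\big)\ge0. \tag{2.3}$$

The expectation is over the seed. Attainability for $\mathrm{KGE}'$ is defined in the same way. An *anytime* forecaster is a single rule that depends on neither $n$ nor $s$.

### 2.3 Sequential least squares

Defensive forecasting (Vovk et al. 2005; Vovk 2005) provides a deterministic anytime forecaster $m_t\in[0,1]$ that approximately solves the normal equations:

$$\Big|\sum_{t=1}^n(y_t-m_t)\,(1,m_t,x_t)\Big|\le\sqrt{(p+2)n}. \tag{2.4}$$

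We call it *sequential least squares*. Put $\tau_n=\sigma(m)/\sigma(y)$. Uniformly on $\mathcal R_n(s)$,

$$\frac{\mu(m)}{\mu(y)}=1+o(1),\qquad \frac{\operatorname{cov}(m,y)}{\sigma^2(y)}=\tau_n^2+o(1),\qquad \rho_n-o(1)\le\tau_n\le1+o(1). \tag{2.5}$$

Proof B.1 reproduces the short argument. It follows that $m$ achieves at least the OLS value in eq. (2.2), up to $o(1)$, whenever $\rho_n$ is bounded away from zero.

## 3. Sequential Kling-Gupta regression

We first treat forecasters that know the record length, and then anytime forecasters.

### 3.1 Attainable guarantees for a known record length

For $c\ge1$ and $\rho\in[0,1]$, define

$$L_c(\rho)=(c-1)^2+1-2c\rho^2+\big((c+1)\rho-1\big)_+^2,\qquad G_c(\rho)=1-\sqrt{L_c(\rho)}. \tag{3.1}$$

The following characterization is established in Proofs B.2–B.4.

**Result 1.** *Let $g:[0,1]\to\mathbb R$ be continuous and non-decreasing.*

*(a) The function $g$ is attainable for $\mathrm{KGE}$ if and only if there is a $c\ge1$ with $g\le G_c$ on $[0,1]$.*

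*(b) It is attainable for $\mathrm{KGE}'$ if and only if $g\le G_1$ on $[0,1]$.*

*Necessity does not require monotonicity. For sufficiency, a deterministic forecaster that knows $n$ but not $s$ is enough.*

The optimal forecaster multiplies sequential least squares by a constant $c$ chosen in advance. If the correlation turns out to be low, it adds variance that is asymptotically uncorrelated with the observations.

The lower bound uses records with a dry period, a period of steady flow, and a short period of random floods. The floods determine $\rho$, but they come after the mean of the predictions and their covariance with the signal are essentially fixed. This forces $\beta\approx c$ and $\alpha r\approx c\rho^2$, with $c$ independent of $\rho$. Kling-Gupta regression would need $\beta=1$ and $\alpha r=\rho$.

### 3.2 Optimality of the least squares curve

Since $G_c(1)=1-\sqrt2(c-1)$, a guarantee with $g(1)=1$ requires $c=1$. The largest continuous attainable guarantee with this property is therefore

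$$G_1(\rho)=\begin{cases}1-\sqrt{1-2\rho^2},&0\le\rho\le1/2,\\[2pt] 1-\sqrt2(1-\rho),&1/2\le\rho\le1.\end{cases} \tag{3.2}$$

The second branch is exactly the OLS curve of eq. (2.2), and the first lies above that curve.

A loss of at most $K$ times the hindsight loss corresponds to the guarantee

$$g(\rho)=1-\sqrt K\,(1-\rho). \tag{3.3}$$

By eq. (3.2), *this guarantee is attainable if and only if $K\ge2$.*

For additive guarantees, let $c_*\approx1.13686$ be the real root of $4c^3-3c^2-2=0$. Proof B.5 shows that *$g(\rho)=\rho-R$ is attainable for KGE if and only if*

$$R\ge R_*:=(2c_*+1)\sqrt{c_*-1}-1\approx0.2111. \tag{3.4}$$

### 3.3 The trade-off between i.i.d. and worst-case performance

One might hope to inflate the variance while the data appear stationary and to revert to least squares otherwise, keeping both advantages. We now determine how well this can be done.

Call a distribution on $[0,1]^p\times[0,1]$ *regular* if its predictor covariance matrix is nonsingular and its predictor-response covariance vector is non-zero. Write $\rho_\infty$ for its population multiple correlation. We describe an anytime forecaster by two ratios.

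- It has *i.i.d. ratio* $C$ if $\mathbb P\big(L_{\rm KG}>C(1-\rho_\infty)^2+\epsilon\big)\to0$ for every $\epsilon>0$, under i.i.d. sampling from every regular distribution.
- It has *worst-case ratio* $K$ if it satisfies eq. (2.3) for every $s>0$, with $g$ given by eq. (3.3).

Proofs B.6 and B.7 establish the exact relation between them.

**Result 2.** *Let $\lambda\in[0,1]$. If an anytime forecaster, possibly randomized, has i.i.d. ratio $1+(1-\lambda)^2$ and worst-case ratio $K$, then*

$$K\ge2+2\lambda^4. \tag{3.5}$$

*There is a deterministic anytime forecaster with i.i.d. ratio $1+(1-\lambda)^2$ and worst-case ratio $2+2\lambda^4$.*

On regular i.i.d. data, this forecaster behaves asymptotically like the mixture

$$(1-\lambda)\,z_{\rm OLS}+\lambda\,z_{\rm KG}. \tag{3.6}$$

Two consequences follow. First, any i.i.d. ratio below 2 forces a worst-case ratio above 2. Second, Kling-Gupta regression refitted at every step has i.i.d. ratio 1, because its coefficients converge almost surely (Tyralis and Papacharalampous 2026, Section 3.2). It therefore has no worst-case ratio below 4. The same holds after any anytime modification that preserves its i.i.d. limit, such as adding a change-point test.

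## 4. Illustrations

### 4.1 One change in the noise level

The mechanism behind eq. (3.2) already appears in $\mathcal R_n(1/6)$. Let $p=1$ and let $n$ be a multiple of 4. In the first half of the record, $x_t=y_t$ alternates between $1/4$ and $3/4$. In the second half, $x_t=1/2$ and $y_t=1/2\pm\delta$, with independent fair signs and $0\le\delta\le1/2$. Then $\rho_n^2\to\rho^2=1/(1+16\delta^2)$.

Suppose that a forecaster's KGE tends to 1 when $\delta=0$. Its mean squared error on the first half must then vanish, so $\operatorname{cov}(z,x)\to1/32$ for every $\delta$. The signs contribute no covariance in the limit while the loss stays bounded (see Step 3 of Proof B.3). Hence $\alpha r\to\rho^2$, and Proof B.2(i) bounds the limiting KGE by $G_1(\rho)$.

For $\delta=1/4$, Kling-Gupta regression scores $0.707$ in hindsight. The forecaster scores at most $2-\sqrt2\approx0.586$, which is the OLS value.

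### 4.2 Numerical values

**Table 1.** Hindsight KGE and attainable guarantees, from eqs. (2.2) and (3.1).

| $\rho$ | 0.25 | 0.50 | 0.75 | 0.90 | 1.00 |
|---|---|---|---|---|---|
| Kling-Gupta regression in hindsight | 0.250 | 0.500 | 0.750 | 0.900 | 1.000 |
| OLS in hindsight | −0.061 | 0.293 | 0.646 | 0.859 | 1.000 |
| $G_1$ | 0.065 | 0.293 | 0.646 | 0.859 | 1.000 |
| $G_{c_*}$ | 0.064 | 0.325 | 0.679 | 0.829 | 0.806 |

**Table 2.** Optimal pairs of loss ratios for anytime forecasters, from Result 2.

| $\lambda$ | 0 | 0.25 | 0.50 | 0.75 | 1 |
|---|---|---|---|---|---|
| i.i.d. ratio | 2 | 1.563 | 1.250 | 1.063 | 1 |
| Worst-case ratio | 2 | 2.008 | 2.125 | 2.633 | 4 |

## 5. Discussion

### 5.1 Comparison with earlier literature

The closest work is Tyralis and Papacharalampous (2026), which supplies the hindsight benchmark and the i.i.d. limits. Our results are consistent with theirs and quantify how much the test set conclusion depends on its sampling assumption. Jawad et al. (2026) address nonstationarity by changing the metric, whereas we keep the metric and bound every forecaster.

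Failure to match a hindsight benchmark is known for other non-additive criteria. Even-Dar et al. (2006) proved it for the Sharpe ratio and the mean-variance criterion. Mannor et al. (2009) proved it for rewards under sample path constraints, and identified the best attainable function for one constraint. Kotłowski et al. (2024) obtained vanishing regret for smooth concave confusion-matrix metrics on i.i.d. data, given consistent probability estimates, and showed that it can be impossible for adversarial inputs.

Our use of records with a common beginning and different endings follows that literature. We are not aware of earlier sequential lower bounds for KGE, or of the curves in eqs. (3.1) and (3.5).

Three further ideas are borrowed. Sequential least squares is an instance of defensive forecasting. Adding unrelated variance in place of inflating a regression was advocated for downscaling by von Storch (1999). Simultaneous stochastic and adversarial ratios were studied for online allocation by Mirrokni et al. (2012).

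### 5.2 Choosing how much to inflate

When KGE is the evaluation metric and stationarity is in doubt, full variance inflation is not automatically the best choice. The worst-case cost in eq. (3.5) is of fourth order in $\lambda$, so partial inflation is cheap. With $\lambda=1/2$ and the safeguard of Proof B.7, a forecaster removes three quarters of the excess i.i.d. loss of OLS, while its worst-case ratio rises only to 2.125. Removing the last quarter raises it to 4.

### 5.3 Limitations and future work

The results are asymptotic, and we do not determine optimal convergence rates. The general lower bounds use flows of widely different magnitudes, so better guarantees may exist for one fixed $s$. Section 4.1 shows that the ratio 2 is already optimal at $s=1/6$.

Our constructions add variance through isolated large predictions. They establish sharpness and are not intended for operational use. The full set of guarantee curves attainable by anytime forecasters remains open.

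## 6. Conclusions

We determined how far the performance of Kling-Gupta linear regression extends to sequential prediction of long, bounded, non-negative and non-degenerate records. For a known length, the curves $G_c$ describe all continuous non-decreasing guarantees, and the best worst-case loss ratio is the OLS ratio of 2. For an unknown length, an i.i.d. ratio of $1+(1-\lambda)^2$ costs a worst-case ratio of exactly $2+2\lambda^4$.

## Appendix A. Notation and identities

For vectors of length $n$, we write

$$\mu(z)=\frac1n\sum z_t,\qquad \langle z,y\rangle=\frac1n\sum z_ty_t,\qquad \|z\|^2=\langle z,z\rangle,$$

together with $\operatorname{cov}(z,y)=\langle z,y\rangle-\mu(z)\mu(y)$ and $\sigma^2(z)=\operatorname{cov}(z,z)$. The unnormalized Euclidean norm is $|\cdot|$, and $u_+=\max(u,0)$. The symbols $O_P$ and $o_P$ denote orders in probability.

Put $D=1-\mathrm{KGE}$ and $D'=1-\mathrm{KGE}'$. Direct expansion gives

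$$(1-\alpha)^2+(1-r)^2=1-2\alpha r+(\alpha+r-1)^2, \tag{A.1}$$

$$\frac{\operatorname{cov}(y-z,y)}{\sigma^2(y)}=1-\alpha r,\qquad \frac{\sigma^2(y-z)}{\sigma^2(y)}=1+\alpha^2-2\alpha r=(1-\alpha)^2+2\alpha(1-r). \tag{A.2}$$

Each of $|1-\beta|$, $|1-\alpha|$ and $|1-r|$ is at most $D$, and $|r|\le1$. Therefore

$$|\mu(z-y)|\le D\mu(y),\qquad |\operatorname{cov}(y-z,y)|\le2D\sigma^2(y),\qquad \|z\|\le(1+D)\|y\|. \tag{A.3}$$

Similarly, $\|z\|\le(1+D')^2\|y\|$. If a record is split into equal halves, indicated by subscripts, then

$$\operatorname{cov}(z,y)=\tfrac12\operatorname{cov}_1(z,y)+\tfrac12\operatorname{cov}_2(z,y)+\tfrac14\big(\mu_2(z)-\mu_1(z)\big)\big(\mu_2(y)-\mu_1(y)\big). \tag{A.4}$$

On $\mathcal R_n(s)$ we have $\mu(y)\ge\|y\|^2\ge s^2$. To verify eq. (2.3) for a deterministic forecaster, it suffices to consider sequences of records, with $n\to\infty$, along which the bounded statistics involved converge.

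## Appendix B. Proofs

Proofs B.1 and B.2 are preparatory. Proofs B.3 and B.4 establish Result 1, Proof B.5 gives eq. (3.4), and Proofs B.6 and B.7 establish Result 2.

In all the records used for lower bounds, the conditional mean of $y_t$ is the first predictor. Revealing this to the forecaster therefore changes nothing.

### Proof B.1 (Sequential least squares, Section 2.3)

Let $V_t=\sum_{i\le t}(y_i-m_i)(1,m_i,x_i)$ and $\phi_t(m)=V_{t-1}\cdot(1,m,x_t)$. Choose $m_t=0$ if $\phi_t(0)\le0$. Otherwise choose $m_t=1$ if $\phi_t(1)\ge0$. In the remaining case, choose the zero of the affine function $\phi_t$ in $(0,1)$.

In every case $(y_t-m_t)\phi_t(m_t)\le0$. Thus $|V_t|^2\le|V_{t-1}|^2+p+2$, which proves eq. (2.4).

Let $\ell$ be an affine function whose coefficients are bounded in terms of $s$ and $p$. By eq. (2.4),

$$\sum(y_t-m_t)^2-\sum(y_t-\ell(x_t))^2\le2\sum(y_t-m_t)(\ell(x_t)-m_t)=O(\sqrt n). \tag{B.1}$$

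The first two coordinates of eq. (2.4) give $\mu(m)=\mu(y)+o(1)$ and $\operatorname{cov}(m,y)=\sigma^2(m)+o(1)$. Hence

$$0\le\|y-m\|^2=\sigma^2(y)(1-\tau_n^2)+o(1).$$

Taking $\ell$ in eq. (B.1) to be the OLS fit completes the proof of eq. (2.5). ∎

### Proof B.2 (Properties of the functions $L_c$, Section 3.1)

Let $\alpha\ge0$ and $0<\rho\le1$.

**(i)** *If $\alpha r\le\rho^2$, then $(1-\alpha)^2+(1-r)^2\ge L_1(\rho)$.*

The function $L_1$ decreases from 1 to 0. If $\alpha r\le0$, eq. (A.1) gives the lower bound 1. Otherwise $\alpha+r\ge2\sqrt{\alpha r}$, and eq. (A.1) gives the lower bound $L_1(\sqrt{\alpha r})\ge L_1(\rho)$.

**(ii)** *If $\alpha r=\beta\rho^2$ and $\alpha\ge\beta\rho$, then $L_{\rm KG}\ge L_{\max(\beta,1)}(\rho)$.*

For $\beta\le1$, use (i). For $\beta\ge1$, the function $\alpha\mapsto\alpha+\beta\rho^2/\alpha$ is increasing on $[\beta\rho,\infty)$. Hence $\alpha+r\ge(\beta+1)\rho$, and eq. (A.1) applies.

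**(iii)** *The function $c\mapsto\sqrt{L_c(\rho)}$ is convex on $[1,\infty)$.*

Whenever $(c+1)\rho\ge1$, eq. (A.1) gives

$$L_c(\rho)=(c-1)^2+(c\rho-1)^2+(1-\rho)^2. \tag{B.2}$$

This settles the case $\rho\ge1/2$. For $\rho\le1/2$, write

$$L_c(\rho)=(c-1-\rho^2)^2+(1-2\rho^2-\rho^4)+\big((c+1)\rho-1\big)_+^2.$$

The middle term is positive. So $\sqrt{L_c(\rho)}$ is the Euclidean norm of three non-negative convex functions of $c$, and is convex. ∎

### Proof B.3 (Necessity in Result 1, Section 3.1)

Let $g$ be continuous and attainable. We use only the first predictor, written $x_t$, and set the others to zero. For $j\ge2$, put

$$\eta=\frac1{2j},\qquad h=j^{-2},\qquad s=j^{-3}.$$

Choose a multiple $n\ge j^3$ of $2j$ and a forecaster such that

$$\mathbb E D\le1-g(\rho_n)+1/j\quad\text{on }\mathcal R_n(s). \tag{B.3}$$

All limits below are as $j\to\infty$. On any sequence of such records, eqs. (B.3) and (A.3) give $D=O_P(1)$ and $\|z\|=O_P(\|y\|)$. This remains true for random records independent of the seed.

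**Step 1: the dry period.** Consider the record with $x_t=y_t=0$ for $t\le n/2$ and $x_t=y_t=2s$ afterwards. It belongs to $\mathcal R_n(s)$, so $\|z\|=O_P(s)$. Consequently,

$$\frac1n\sum_{t\le n/2}z_t=o_P(h). \tag{B.4}$$

These predictions do not depend on the second half. Thus eq. (B.4) holds on every record whose first half is zero.

**Step 2: the hard records.** Fix $\rho\in(0,1]$ and let $q=4\eta/(4\eta+\rho^{-2}-1)$. Set $x_t=0$ in the first half and $x_t=2h$ in the second. Set $y_t=x_t$ for $t\le(1-\eta)n$. In the last $\eta n$ steps, independently, let $y_t=2h/q$ with probability $q$ and $y_t=0$ otherwise.

Since $jq$ is bounded away from zero, we have $2h/q\le1$ for large $j$, and $\eta nq\to\infty$. The number of floods is therefore $\eta nq(1+o_P(1))$. It follows that

$$\mu(y)=h(1+o_P(1)),\qquad \|y\|^2=h^2(1+\rho^{-2}+o_P(1)),\qquad \sigma(y)=\frac h\rho(1+o_P(1)).$$

We have $\mu(x)=\sigma(x)=h$, and for every vector $w$,

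$$\operatorname{cov}(w,x)=h\Big(\mu(w)-\frac2n\sum_{t\le n/2}w_t\Big). \tag{B.5}$$

Taking $w=y$ gives $\rho_n=\mu(y)/\sigma(y)$, which tends to $\rho$ in probability. Moreover, $\sigma(y)\ge\mu(y)\ge h(1-2\eta)\ge s$, and the OLS slope is $\mu(y)/h\le1/s$. So for large $j$ every realization lies in $\mathcal R_n(s)$, and $\|z\|=O_P(h)$.

**Step 3: the floods contribute no covariance.** The variables $\zeta_t=y_t-x_t$ are martingale differences with conditional variances at most $4h^2/q$, and $z_t$ is predictable. For fixed $\Lambda$, put

$$\tilde z_t=z_t\,\mathbf 1\Big\{\sum_{i\le t}z_i^2\le\Lambda^2h^2n\Big\}.$$

Then $\mathbb E\langle\tilde z,\zeta\rangle^2\le4\Lambda^2h^4/(nq)=o(h^4)$, and $\tilde z=z$ when $\|z\|\le\Lambda h$. Since $\Lambda$ is arbitrary, $\langle z,\zeta\rangle=o_P(h^2)$. Also $\mu(\zeta)=o_P(h)$. With eqs. (B.4) and (B.5), this yields

$$\operatorname{cov}(z,y)=\operatorname{cov}(z,x)+o_P(h^2)=h\mu(z)+o_P(h^2).$$

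The Cauchy-Schwarz inequality gives $\sigma(z)\ge\operatorname{cov}(z,x)/h$. Hence

$$\alpha r=\beta\rho^2+o_P(1),\qquad \alpha\ge\beta\rho-o_P(1). \tag{B.6}$$

**Step 4: the mean ratio does not depend on $\rho$.** Define

$$c_j=\frac1{nh}\sum_{t\le(1-\eta)n}z_t.$$

The hard records agree up to time $(1-\eta)n$, so $c_j$ is the same function of the seed for every $\rho$. The remaining terms contribute at most $\sqrt\eta\,\|z\|=o_P(h)$ to $\mu(z)$. Thus $\beta=c_j+o_P(1)$, and $(c_j)$ is tight. Fix a subsequence on which $c_j$ converges in distribution to a random variable $\Gamma$.

For each $\rho$, pass to a further subsequence on which $(\beta,\alpha,r)$ converges in distribution. In the limit, $\beta$ has the law of $\Gamma$, and eq. (B.6) holds without error terms. Fatou's lemma for weak convergence, eq. (B.3) and Proof B.2(ii) give

$$1-g(\rho)\ge\mathbb E\sqrt{L_{\max(\Gamma,1)}(\rho)}.$$

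The case $\rho=1$ shows that $c=\mathbb E\max(\Gamma,1)$ is finite. Jensen's inequality and Proof B.2(iii) now give $g(\rho)\le G_c(\rho)$, with the same $c$ for all $\rho\in(0,1]$. Continuity covers $\rho=0$.

**Step 5: the modified efficiency.** The derivation of eq. (B.6) is unchanged for $D'$, because $\|z\|\le(1+D')^2\|y\|$. Lowering $D'$ to the value 1 at $\beta=0$ makes it lower semicontinuous in $(\beta,\alpha,r)$, so Fatou's lemma still applies.

In the limit, $\beta\le0$ implies $D'\ge1\ge\sqrt{L_1(\rho)}$. If $\beta>0$, then $(\alpha/\beta)r=\rho^2$, and Proof B.2(i) gives the same bound. Hence $g\le G_1$. ∎

### Proof B.4 (Sufficiency in Result 1, Section 3.1)

Suppose that $g\le G_c$. Define

$$A_c(\tau)=\begin{cases}\tfrac12\big(1+\sqrt{1-4c\tau^2}\big),&0\le\tau\le1/(c+1),\\[2pt] c\tau,&1/(c+1)\le\tau\le1.\end{cases}$$

This function is continuous and positive, and $A_c(\tau)\ge c\tau$. On the first branch, $A_c+c\tau^2/A_c=1$. By eqs. (A.1) and (B.2), the triple

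$$(\beta,\alpha,r)=\big(c,\ A_c(\tau),\ c\tau^2/A_c(\tau)\big) \tag{B.7}$$

has loss $L_c(\tau)$.

Predict $z_t=cm_t+e_t$, where $e_t=0$ for $t<n$ and

$$e_n=\hat\sigma\sqrt{n\big(A_c(\hat\tau)^2-c^2\hat\tau^2\big)}.$$

Here $\hat\sigma$ is the standard deviation of $y_1,\dots,y_{n-1}$, and $\hat\tau=\min(\tau_{n-1},1)$. If $\hat\sigma=0$, take $e_n=0$.

Consider records in $\mathcal R_n(s)$ with $\rho_n\to\rho$ and $\tau_n\to\tau$. By eq. (2.5), $\rho\le\tau\le1$. Also $\hat\tau\to\tau$ and $\hat\sigma/\sigma(y)\to1$.

Since $e_n=O(\sqrt n)$, the quantities $\mu(e)$, $\operatorname{cov}(e,m)$ and $\operatorname{cov}(e,y)$ tend to zero, while

$$\sigma^2(e)/\sigma^2(y)\to A_c(\tau)^2-c^2\tau^2.$$

By eq. (2.5), the components of $z$ converge to the triple (B.7). Therefore

$$\mathrm{KGE}\to G_c(\tau)\ge g(\tau)\ge g(\rho).$$

For $c=1$ we have $\beta\to1$, so $\mathrm{KGE}'$ has the same limit. ∎

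### Proof B.5 (The additive guarantee, Section 3.2)

Put $\rho_0=\sqrt{c_*-1}$. The cubic equation for $c_*$ is equivalent to $1+(c_*-1)^2=2c_*(2c_*+1)\rho_0^2$. Expansion then gives

$$(1+R_*-\rho)^2-\big[(c_*-1)^2+1-2c_*\rho^2\big]=(2c_*+1)(\rho-\rho_0)^2. \tag{B.8}$$

The quadratic $(c-1)^2+1-2c\rho_0^2$ is minimized at $c=c_*$. Thus $L_c(\rho_0)\ge(1+R_*-\rho_0)^2$ for every $c$, and Result 1 forces $R\ge R_*$.

Conversely, eq. (B.8) gives $\sqrt{L_{c_*}(\rho)}\le1+R_*-\rho$ for $\rho\le1/(c_*+1)$. The inequality also holds at $\rho=1$, because $1.136<c_*<1.137$ implies $\sqrt2(c_*-1)<0.2<R_*$. Between these points the left side is convex in $\rho$, by eq. (B.2). Hence $\rho-R_*\le G_{c_*}(\rho)$ on $[0,1]$, and Result 1 applies. ∎

### Proof B.6 (The lower bound in Result 2, Section 3.3)

The proof uses three scales, $\delta\ll h\ll1$. The i.i.d. requirement forces excess variance at scale $\delta$, and this variance lowers the correlation after a step of size about $h$. A small bias could offset part of the resulting loss, but the possibility of a later step of size about 1 rules that out.

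Fix $\theta\in(0,1/2)$. Let $h>0$ be small and put $\delta=h^2$. Let $(u_t,v_t)$ be i.i.d. pairs of fair signs with correlation $\theta$, and put $\xi_t=v_t-\theta u_t$. We write $x_t$ for the first predictor. Any other predictors are independent fair $\{0,1\}$ variables throughout. Define four records:

- $\mathcal A$ has $n$ steps, with $x_t=\delta(1+\theta u_t)$ and $y_t=\delta(1+v_t)$.
- $\mathcal B$ is $\mathcal A$ followed by $n$ steps with $x_t=y_t=\delta+2h$.
- $\mathcal A^+$ and $\mathcal B^+$ double the lengths of $\mathcal A$ and $\mathcal B$ by appending steps with $x_t=y_t=1$.

**Step 1: the i.i.d. record.** Keep $h$ fixed and let $n\to\infty$. The record $\mathcal A$ is sampled from a regular distribution with $\rho_\infty=\theta$. Write $\alpha_1,r_1$ for the forecaster's components on it. The i.i.d. ratio and eq. (A.3) give $\|z\|=O_P(1)$.

We use Theorem 1 of Abbasi-Yadkori et al. (2011) in the following form. Suppose that $w_t$ are predictable vectors and $\xi_t$ are conditionally 1-sub-Gaussian. Put $S=\sum_{t\le n}\xi_tw_t$ and $V=I+\sum_{t\le n}w_tw_t^{\mathsf T}$. Then, with probability at least $1-1/n$,

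$$S^{\mathsf T}V^{-1}S\le\log(n^2\det V).$$

Given the forecaster's information, our $\xi_t$ has mean zero and range of length 2, so the hypothesis holds with $w_t=(1,z_t)$. Here $\det V=O_P(n^2)$. The Cauchy-Schwarz inequality with the vector $(-\mu(z),1)$ gives

$$n|\operatorname{cov}(z,\xi)|\le O_P(\sqrt{\log n})\,\big(1+\mu(z)^2+n\sigma^2(z)\big)^{1/2}.$$

For an anytime forecaster, $n\sigma^2(z)=\min_b\sum_{t\le n}(z_t-b)^2$ is non-decreasing in $n$ along each sample path. When positive, it is at least its first positive value, a random variable that does not depend on $n$. Hence $\operatorname{cov}(z,\xi)/\sigma(z)=o_P(1)$ on the event $\sigma(z)>0$. Off that event, $r_1=0$.

Since $v=\theta u+\xi$ and $\sigma(u),\sigma(v)\to1$, we obtain $r_1\le\theta+o_P(1)$. The i.i.d. ratio now implies $(1-\alpha_1)^2\le(1-\lambda)^2+o_P(1)$. Therefore

$$\lambda-o_P(1)\le\alpha_1\le2+o_P(1),\qquad \alpha_1r_1\le2\theta+o_P(1),\qquad \sigma^2_{\mathcal A}(y)/\delta^2=1+o_P(1). \tag{B.9}$$

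**Step 2: the choice of $n$.** For fixed $h$, each of the four records has a positive limiting response variance and a nonsingular limiting predictor covariance matrix. So, for some $s=s(h)$, the event $\Omega$ that all four belong to their classes $\mathcal R(s)$ has probability tending to 1.

Choose $n=n(h)$ so large that the following hold:

- $\mathbb P(\Omega)\ge1-h$.
- The errors in eq. (B.9) are at most $h$ with probability at least $1-h$.
- $\mathbb ED\le\sqrt K(1-\rho_N)+h\delta^2$ on $\mathcal R_N(s)$, for every $N\ge n$.

From now on, limits are as $h\to0$. On each of the four records, with $N$ its length,

$$(1-\rho_N^2)\sigma^2(y)\le\|y-x\|^2\le4\delta^2.$$

Conditioning on the record gives $\mathbb E[D\sigma^2(y)\mathbf 1_\Omega]=O(\delta^2)$. By eq. (A.3), each record therefore satisfies

$$D\sigma^2(y)=O_P(\delta^2),\qquad P:=\operatorname{cov}(y-z,y)=O_P(\delta^2). \tag{B.10}$$

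**Step 3: the forecaster is nearly unbiased.** Let $\mathcal C$ be $\mathcal A$ or $\mathcal B$. The predictions on $\mathcal C$ are unchanged when it is extended to $\mathcal C^+$. Let $b$ and $b'$ be the means of $z-y$ on $\mathcal C$ and on the appended part.

For small $h$ we have $\mu_{\mathcal C}(y)\le1/2$, so $\mathcal C^+$ has response variance at least $1/16$. Equations (B.10) and (A.3) then give $b+b'=O_P(\delta^2)$. By eq. (A.4),

$$P_{\mathcal C^+}=\tfrac12P_{\mathcal C}+\tfrac14(b-b')\big(1-\mu_{\mathcal C}(y)\big).$$

Thus $b-b'=O_P(\delta^2)$ as well, and $b=O_P(\delta^2)$. Applying this to both $\mathcal A$ and $\mathcal B$ shows that the mean error on *each half* of $\mathcal B$ is $O_P(\delta^2)$.

**Step 4: the loss on $\mathcal B$.** On this record, $\sigma^2(y)=h^2(1+O(h))$ and $\mathbb E\|y-x\|^2=\delta^2(1-\theta^2)/2$. Put $\varepsilon=\delta^2/(4h^2)$, which tends to zero. The bound in Step 2 gives $\rho_{2n}\to1$ uniformly, so $\mathbb E(1-\rho_{2n})\le\varepsilon(1+o(1))$. Hence

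$$\mathbb E[D\mathbf 1_\Omega]\le\sqrt K\,\varepsilon(1+o(1)). \tag{B.11}$$

In particular, $U=(1-\alpha)/\varepsilon$ and $W=(1-r)/\varepsilon$ are $O_P(1)$. Equation (A.2) gives

$$P_{\mathcal B}=\frac{\delta^2}4\big(U+W+o_P(1)\big),\qquad \sigma^2(y-z)=\frac{\delta^2}2\big(W+o_P(1)\big).$$

On the other hand, eq. (A.4) and Step 3 give

$$P_{\mathcal B}=\tfrac12P_{\mathcal A}+O_P(h\delta^2),\qquad \sigma^2(y-z)\ge\tfrac12\sigma^2_{\mathcal A}(y-z).$$

Applying eq. (A.2) on $\mathcal A$, we obtain

$$U+W=2(1-\alpha_1r_1)+o_P(1),\qquad W\ge1+\alpha_1^2-2\alpha_1r_1-o_P(1).$$

By eq. (B.9), it follows that

$$U+W\ge2(1-2\theta)-o_P(1),\qquad W-U\ge2(\lambda^2-2\theta)-o_P(1).$$

Consequently,

$$\frac{D^2}{\varepsilon^2}\ge U^2+W^2=\frac{(U+W)^2+(W-U)^2}2\ge2(1-2\theta)^2+2(\lambda^2-2\theta)_+^2-o_P(1).$$

Since $D\ge0$, comparison with eq. (B.11) gives $K\ge2(1-2\theta)^2+2(\lambda^2-2\theta)_+^2$. Letting $\theta\to0$ proves eq. (3.5). ∎

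### Proof B.7 (The forecaster attaining Result 2, Section 3.3)

**Step 1: sufficient inequalities.** Let $\rho,r\in[0,1]$, and suppose that

$$\rho\le\alpha\le1,\qquad \alpha r\ge\rho^2,\qquad 1+\alpha^2-2\alpha r\le(1+\lambda^2)(1-\rho^2). \tag{B.12}$$

We claim that

$$(1-\alpha)^2+(1-r)^2\le(2+2\lambda^4)(1-\rho)^2. \tag{B.13}$$

This is immediate for $\rho=0$, so assume $\rho>0$. Put

$$\bar\alpha=\sqrt{\rho^2+\lambda^2(1-\rho^2)},\qquad \alpha_0=\min(\alpha,\bar\alpha),\qquad r_0=\rho^2/\alpha_0.$$

We have $r\ge r_0$. For $\alpha\le\bar\alpha$, this is the second condition in eq. (B.12). For $\alpha>\bar\alpha$, the third condition and $\alpha+\bar\alpha\ge2\rho^2/\bar\alpha$ give

$$2\alpha r\ge2\rho^2+\alpha^2-\bar\alpha^2\ge2\alpha\rho^2/\bar\alpha.$$

It therefore suffices to prove eq. (B.13) for $(\alpha_0,r_0)$. By eq. (A.1),

$$(1-\alpha_0)^2+(1-r_0)^2-2(1-\rho)^2=(\alpha_0^2-\rho^2)^2\left[\frac1{\alpha_0^2}-\frac2{\alpha_0(\alpha_0+\rho)^2}\right].$$

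Since $\rho\le\alpha_0$, the bracket is at most

$$\frac{2\alpha_0-1}{2\alpha_0^3}\le\frac2{(1+\alpha_0)^2}\le\frac2{(1+\rho)^2}.$$

The first inequality here follows from

$$4\alpha_0^3-(2\alpha_0-1)(1+\alpha_0)^2=(1-\alpha_0)^2(2\alpha_0+1).$$

Finally, $0\le\alpha_0^2-\rho^2\le\lambda^2(1-\rho^2)$, which proves the claim.

**Step 2: an additive form of these inequalities.** For a set of times $I$ and an affine function $\ell$, put $E_\ell(I)=\sum_I(y_t-\ell(x_t))^2$. Define the *defect* $\Delta_\ell(I)$ of predictions $z$ as the maximum of the five quantities

$$\Big|\sum_I(y_t-z_t)\Big|,\qquad \sum_I(z_t^2-y_t^2),\qquad \sum_I(y_t^2-z_t^2)-E_\ell(I),$$

$$\sum_Iy_t(y_t-z_t)-E_\ell(I),\qquad \sum_I(y_t-z_t)^2-(1+\lambda^2)E_\ell(I).$$

For fixed $\ell$, the defect is subadditive over disjoint sets. Let $\Delta(I)=\max_\ell\Delta_\ell(I)$. This maximum is attained by an OLS fit on $I$.

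**Step 3: the forecaster.** Divide time into consecutive blocks $I_j$ of length $j$. The *candidate* for block $j$ is the affine function (3.6) fitted to block $j-1$. It is replaced by zero if $j=1$, if the empirical distribution of block $j-1$ is not regular, or if its absolute value exceeds $j^{1/8}$ somewhere on $[0,1]^p$.

After block $j$, call the block *bad* if its candidate has $\Delta(I_j)>j^{3/4}$, whether or not the candidate was used.

In block $j$, use the candidate if at most $\sqrt j$ earlier blocks were bad. Otherwise use sequential least squares, run only on the subsequence of such fallback times. Denote the resulting predictions by $z^0_t$.

The final predictions are $z_t=z_t^0+e_t$, where $e_t=2^{i/2}/i$ if $t=2^i$ with $i\ge1$, and $e_t=0$ otherwise. This perturbation only serves to control the correlation of nearly constant predictions. It satisfies $\|e\|=O(1/\log n)$ and $\mu(e)=O(n^{-1/2})$.

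**Step 4: the worst-case ratio.** Take a record in $\mathcal R_n(s)$, with an OLS fit $\ell$ of slope norm at most $1/s$. The record meets $J=O(\sqrt n)$ blocks. The contributions to the defect of $z^0$ are as follows.

- Complete candidate blocks that are not bad contribute $O(J^{7/4})$ in total.
- The candidate is used in at most $\sqrt J+1$ bad blocks and one incomplete block. Each contributes $O(J^{5/4})$.
- The fallback times contribute $O(\sqrt n)$. On them, eq. (2.4) bounds $\sum(y_t-m_t)$ and shows that $\sum y_t(y_t-m_t)$ and $\sum(y_t^2-m_t^2)$ both equal $\sum(y_t-m_t)^2+O(\sqrt n)$. Equation (B.1) then applies.

Thus $\Delta_\ell(\{1,\dots,n\})=O(n^{7/8})$, while $E_\ell(\{1,\dots,n\})=n\sigma^2(y)(1-\rho_n^2)$. Divide by $n\sigma^2(y)$ and use eq. (A.2). This shows that $z^0$ satisfies $\beta=1$ and eq. (B.12), with $\rho=\rho_n$, up to uniform $o(1)$ errors. Since $\|e\|\to0$, so does $z$.

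It remains to check the sign of $r$. The defect bound and the bound on $\mu(e)$ give $\operatorname{cov}(z,y)\ge-O(n^{-1/8})$. Let $t$ be the largest power of two not exceeding $n$. Since $z_t^0=O(n^{1/16})$, for large $n$ we have

$$\sigma(z)\ge\frac{|z_t-\mu(z)|}{\sqrt n}\ge\frac1{2\log_2n}.$$

Hence $r\ge-o(1)$. Every limit point of $(\rho_n,\alpha,r)$ now satisfies the hypotheses of Step 1, and $\beta\to1$. This proves the worst-case ratio $2+2\lambda^4$.

**Step 5: the i.i.d. ratio.** Fix a regular distribution and write $\rho=\rho_\infty$. Let $M$ be its vector of first and second moments, and let $M_j$ be the empirical version on $I_j$. Hoeffding's inequality and the Borel-Cantelli lemma give $|M_j-M|=O(j^{-1/3})$ almost surely.

Near $M$, the coefficients of the mixture (3.6) and the minimal mean squared error are smooth functions of the moments. The candidates therefore converge uniformly to the population mixture $f$, which has

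$$\beta=1,\qquad \alpha=\rho+\lambda(1-\rho),\qquad r=\rho.$$

These values satisfy eq. (B.12), since $1+\alpha^2-2\alpha r=1-\rho^2+\lambda^2(1-\rho)^2$.

For large $j$, the candidate's normalized defect $\Delta(I_j)/j$ is thus a locally Lipschitz function of $(M_{j-1},M_j)$ that vanishes at $(M,M)$. Hence $\Delta(I_j)=O(j^{2/3})$, and almost surely only finitely many blocks are bad.

The candidate is then used in all sufficiently late blocks, so $\|z-f(x)\|\to0$. By the strong law of large numbers,

$$L_{\rm KG}\to\big(1+(1-\lambda)^2\big)(1-\rho)^2\quad\text{almost surely.}\qquad∎$$
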